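\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label={(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ent}{\mathfrak{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Are minimizers of the Onsager--Machlup functional strong modes when the likelihood is nowhere continuous?}
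\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian priors, Kretschmann and Lambley showed that strong posterior modes exist and are the minimizers of the Onsager--Machlup functional, provided that the negative log-likelihood is continuous and satisfies a lower bound. For infinite-dimensional data, however, this function can be essentially unbounded below on every ball, even if the forward mapping is Lipschitz continuous. We extend the characterization, in every separable Banach space, to likelihoods that are only approximately continuous at the points of the Cameron--Martin space. We then prove that random log-likelihoods with sub-Gaussian increments almost surely satisfy our assumptions. In particular, for every Gaussian prior on a Hilbert space and every Lipschitz forward mapping into the space of admissible shifts of Gaussian or Laplacian noise, maximum a posteriori estimation is almost surely equivalent to Tikhonov--Phillips regularization. No smoothing is required. The same holds in Banach spaces under an integral test on the small ball probabilities of the prior, and the local Lipschitz constants may grow at an explicit rate. Counterexamples show that the Lipschitz condition, the integral test, and the growth rates are sharp.
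\end{abstract}

\section{Introduction}

A maximum a posteriori (MAP) estimate summarizes a posterior distribution by a most likely point. In infinite dimensions, Dashti, Law, Stuart, and Voss \cite{DLSV} defined such a point, now called a strong mode, by the requirement that small balls around it carry asymptotically the largest possible mass. What one computes in practice is a minimizer of the Onsager--Machlup functional. For a Gaussian prior with Cameron--Martin space $E$ and a negative log-likelihood $\Phi$, this is the Tikhonov--Phillips functional $\Phi+\frac12\norm{\cdot}_E^2$. The Bayesian interpretation of the computed point thus depends on whether the two notions agree.

Building on \cite{DLSV} and on the work of Klebanov and Wacker \cite{KW}, Kretschmann \cite{Kre} proved that strong modes exist and coincide with these minimizers if the parameter space is a separable Hilbert space, $\Phi$ is Lipschitz continuous on bounded sets, and $\Phi(u)\ge\Phi(0)-C\norm{u}$. Lambley \cite[Thm.~1.1]{Lam} obtained the same conclusion in separable Banach spaces for every continuous $\Phi$ such that $\Phi+\theta\norm{\cdot}^2$ is bounded below for all $\theta>0$. To our knowledge, this is the most general theorem of its kind in the literature; see also \cite{KLS} and the recent account in \cite[Sec.~4]{LST}.

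All of these results use that $\Phi$ is nearly constant on a small ball. This is a serious restriction in the case that motivated \cite{Kre}, namely data $y=F(u)+\eta$ with white noise $\eta$ on a Hilbert space $Y$. Here, formally,
\[
\Phi(u)=\tfrac12\norm{F(u)}_Y^2-\langle y,F(u)\rangle ,
\]
and $y$ is almost surely not a continuous functional on $Y$. For this reason, $F$ is assumed in \cite{Kre} to be Lipschitz on bounded sets as a mapping into a subspace whose embedding into $Y$ is Hilbert--Schmidt. Without such smoothing the posterior is still well defined, but $\Phi$ may be essentially unbounded below on every ball, see Example~\ref{ex:rough}.

Minimizers of the Tikhonov--Phillips functional can nevertheless exist. Nickl, van de Geer, and Wang \cite{NGW} construct them in the white noise model by entropy methods, derive their convergence rates, and discuss their interpretation as MAP estimates. Reinhardt and Zech \cite{RZ} treat a linear white noise model, in which the posterior is Gaussian and the MAP estimate is its mean. In a nonlinear model, the identification with strong modes needs more. The functional only involves $\Phi$ on $E$, which is a null set, whereas a strong mode involves integrals of $e^{-\Phi}$ over all small balls at once.

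\subsection{Contributions}

We prove the variational characterization of strong modes in separable Banach spaces without assuming that $\Phi$ is continuous or locally bounded (Theorem~\ref{thm:main}). The characterizations in \cite{Kre} and \cite{Lam} are special cases. The proof rests on a weighted Anderson inequality, which bounds the posterior mass of every ball by an integral over the ball of the same radius around the origin.

We then show that our assumptions hold almost surely for random $\Phi$ with sub-Gaussian increments (Theorem~\ref{thm:random}). For white noise, the result reads as follows. Let $L(R)$ be the Lipschitz constant of $F\colon X\to Y$ on the ball of radius $R$, and let $e^{-\varphi(r)}$ be the prior mass of the centered ball of radius $r$. Then strong modes almost surely exist and are the Tikhonov--Phillips minimizers in each of the following cases:
\begin{enumerate}[label=(\alph*)]
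\item $X$ is a Hilbert space and $L(R)=O(R)$;
\item $\int_0^1 r\ln(2+\varphi(r))\,\di r<\infty$ and $L(R)=O(R)$;
\item $\varphi(r)=O(r^{-\alpha})$ and $L(R)=o(R^{1+2/\alpha})$ for some $\alpha>0$.
\end{enumerate}
The mode is almost surely unique if $F$ is injective. The characterization also holds for Laplacian noise (Theorem~\ref{thm:ip}).

Finally, we show that these conditions are sharp (Theorem~\ref{thm:sharp}). Even weak modes can almost surely fail to exist if $O(R)$ is replaced by any faster rate in (a), if the integral in (b) is allowed to diverge, if $o$ is replaced by $O$ in (c), or if Lipschitz continuity is replaced by any weaker modulus of continuity.

Several of our tools are known. The weighted Anderson inequality combines the classical reflection proof of Anderson's inequality with the Pr\'ekopa--Leindler inequality on Wiener space of Feyel and \"Ust\"unel \cite{FU}. We also use Talagrand's generic chaining \cite{Tal}, van Handel's interpolation method \cite{vH}, and the link between small balls and entropy due to Kuelbs and Li \cite{KL}. Arbitrarily rough priors on Hilbert spaces are handled by a maximal inequality for conditioned Gaussian measures (Lemma~\ref{lem:max}), which appears to be new.

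\subsection{Organization of this paper}

Section~\ref{sec:char} contains the assumptions, the two main theorems, and their proofs. Section~\ref{sec:ip} applies them to inverse problems with Gaussian and Laplacian noise. Section~\ref{sec:sharp} constructs inverse problems without modes. Supporting proofs for these three sections are collected in Appendices~\ref{app:char} to~\ref{app:sharp}.

\section{Variational characterization of maximum a posteriori estimates}
\label{sec:char}

\subsection{Modes and the Onsager--Machlup functional}

Let $X\neq\{0\}$ be a real separable Banach space with norm $\norm{\cdot}$. We write $B_r(x)$ for the open ball with center $x$ and radius $r$, and $B_r:=B_r(0)$. The following notions are taken from \cite{DLSV,HB,AKLS}.

\begin{definition}
Let $\mu$ be a Borel probability measure on $X$ with full support. A point $\hat x\in X$ is a \emph{strong mode} of $\mu$ if
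\[
\lim_{r\to0}\frac{\mu(B_r(\hat x))}{\sup_{x\in X}\mu(B_r(x))}=1,
\]
and a \emph{weak mode} if $\limsup_{r\to0}\mu(B_r(x))/\mu(B_r(\hat x))\le1$ for every $x\in X$. A real function $I$ on a set $E\subseteq X$ is an \emph{Onsager--Machlup functional} of $\mu$ if
\[
\lim_{r\to0}\frac{\mu(B_r(h_1))}{\mu(B_r(h_2))}=e^{I(h_2)-I(h_1)}\quad\text{for all }h_1,h_2\in E.
\]
\end{definition}

Strong modes are clearly weak modes.

\subsection{Bayesian set-up}

Throughout, the prior $\mu_0$ is a centered Gaussian measure on $X$ with full support and Cameron--Martin space $(E,\norm{\cdot}_E)$. We set
\[
K_R:=\{h\in E:\norm{h}_E\le R\},\quad
\sigma:=\sup_{h\in K_1}\norm{h},\quad
\varphi(r):=-\ln\mu_0(B_r),\quad
\gamma_r:=\frac{\mu_0(\,\cdot\cap B_r)}{\mu_0(B_r)}.
\]
We use the following standard facts, see \cite{Bog}. The sets $K_R$ are compact in $X$. For $h\in E$, the measure $\mu_0(\cdot-h)$ has the density $\rho_h:=\exp(\hat h-\frac12\norm{h}_E^2)$ with respect to $\mu_0$, where $\hat h$ is the measurable linear functional associated with $h$. The measure $\mu_0$ is log-concave, so $\varphi$ is convex and hence continuous on $(0,\infty)$. In particular, spheres with center in $E$ are null sets.

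Suprema of jointly measurable functions over Borel subsets of Polish spaces are measurable after completion, by the projection theorem. We complete all measures without further comment.

\begin{assumption}
\label{ass:post}
The function $\Phi\colon X\to\R$ is Borel measurable, $Z:=\int_Xe^{-\Phi}\,\di\mu_0$ is finite, and the posterior distribution is $\mu^y:=Z^{-1}e^{-\Phi}\mu_0$.
\end{assumption}

We define
\begin{equation}
\label{eq:I}
I(x):=\Phi(x)+\tfrac12\norm{x}_E^2\quad\text{for }x\in E,\qquad I(x):=\infty\quad\text{for }x\notin E.
\end{equation}
Continuity and the pointwise lower bound on $\Phi$ are replaced by averaged conditions.

\begin{assumption}
\label{ass:phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item \emph{Approximate continuity.} For all $R,t>0$, we have $\gamma_r(\omega_R>t)\to0$ as $r\to0$, where
\[
\omega_R(v):=\sup_{h\in K_R}\abs{\Phi(h+v)-\Phi(h)}.
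\]
\item \emph{Averaged lower bound.} There are $\kappa\in[0,\frac12)$, $p>1$, and radii $\varrho_r\in(0,\infty]$ such that
\[
\lim_{r\to0}\frac{\mu^y(\norm{u}>\varrho_r)}{\mu_0(B_r)}=0
\quad\text{and}\quad
\limsup_{r\to0}\int e^{p\Lambda_r}\,\di\gamma_r<\infty,
\]
where $\Lambda_r(v):=\sup\{-\Phi(h+v)-\kappa\norm{h}_E^2:h\in E,\ \norm{h}\le\varrho_r\}$.
\end{enumerate}
\end{assumption}

By (i), $\Phi(h)$ is the approximate limit of $\Phi$ at $h\in E$. The values that enter \eqref{eq:I} are therefore determined by the equivalence class of $\Phi$. The next statement shows that the hypotheses of \cite{Kre} and \cite{Lam} imply ours.

\begin{proposition}
\label{prop:cont}
Let Assumption~\ref{ass:post} hold. If $\Phi$ is continuous and $\Phi+\theta\norm{\cdot}^2$ is bounded below for some $0\le\theta<1/(2\sigma^2)$, then Assumption~\ref{ass:phi} holds.
\end{proposition}

\begin{proof}
As $K_R$ is compact, $\omega_R(v)\to0$ for $v\to0$. Choose $\kappa\in(\theta\sigma^2,\frac12)$ and $\varrho_r=\infty$. Since $\theta(\sigma\norm{h}_E+1)^2-\kappa\norm{h}_E^2$ is bounded above on $E$, so is $\Lambda_r$ on $B_1$, uniformly in $r$.
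\end{proof}

The likelihood depends on the data and is thus a random function. Let $(\Omega,\mathcal F,\PP)$ be a probability space, and let $\norm{\xi}_{\psi_2}:=\inf\{c>0:\E\exp(\xi^2/c^2)\le2\}$ denote the sub-Gaussian norm.

\begin{assumption}
\label{ass:random}
The function $\Phi\colon X\times\Omega\to\R$ is jointly measurable and each $\Phi(u)$ is integrable. Its mean $\bar\Phi(u):=\E\Phi(u)$ and its fluctuation $G:=\Phi-\bar\Phi$ satisfy the following.
\begin{enumerate}
\item $\bar\Phi$ is continuous, and for every $\theta>0$ there is $C_\theta$ with $\E e^{-\Phi(u)}\le\exp(C_\theta+\theta\norm{u}^2)$ for all $u\in X$.
\item There is a nondecreasing function $L\colon[1,\infty)\to(0,\infty)$ such that
\[
d(u,u'):=\norm{G(u)-G(u')}_{\psi_2}\le L(R)\norm{u-u'}\quad\text{whenever }\norm{u},\norm{u'}\le R.
\]
\item There are a filtration $(\mathcal F_n)$ and versions $G_n(u)$ of $\E[G(u)\mid\mathcal F_n]$ that are continuous in $u$, such that $G=\lim_nG_n$ at every point of $X\times\Omega$ at which this limit exists in $\R$.
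\end{enumerate}
\end{assumption}

The bound in (i) is automatic if $e^{-\Phi(u)}$ is a probability density with respect to $\PP$. Condition (iii) merely selects a version. Indeed, given (i) and (ii), take increasing finite $\sigma$-algebras $\mathcal F_n$ that together generate $G(u)$ for all $u$ in a countable dense set. Then $G_n$ is continuous, and $\lim_nG_n$, set to $0$ where it does not exist, is a modification of $G$ that satisfies (iii). By Fubini's theorem, it almost surely defines the same posterior.

\begin{assumption}
\label{ass:prior}
One of the following holds, where $R\to\infty$ and $r\to0$.
\begin{enumerate}[label=(\alph*)]
\item $(X,\norm{\cdot})$ is a Hilbert space and $L(R)=O(R)$.
\item $\int_0^1r\ln(2+\varphi(r))\,\di r<\infty$ and $L(R)=O(R)$.
\item $\varphi(r)=O(r^{-\alpha})$ and $L(R)=o(R^{1+2/\alpha})$ for some $\alpha>0$.
\end{enumerate}
\end{assumption}

The integral in (b) is finite as soon as $\varphi(r)=O(\exp(r^{-\beta}))$ for some $\beta<2$.

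\subsection{Main results}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:post} and~\ref{ass:phi} hold, and let $I$ be given by \eqref{eq:I}.
\begin{enumerate}
\item The sublevel sets of $I$ are compact in $X$. In particular, $I$ has a minimizer.
\item For every $x\in X$ and every nonempty closed set $A\subseteq X$,
\begin{equation}
\label{eq:limits}
\lim_{r\to0}\frac{Z\mu^y(B_r(x))}{\mu_0(B_r)}=e^{-I(x)},\qquad
\lim_{r\to0}\,\sup_{x\in A}\frac{Z\mu^y(B_r(x))}{\mu_0(B_r)}=e^{-\inf_AI}.
\end{equation}
In particular, $I|_E$ is an Onsager--Machlup functional of $\mu^y$.
\item The posterior $\mu^y$ has a strong mode. Its strong modes, its weak modes, and the minimizers of $I$ coincide.
\item If $r_n\to0$ and $\mu^y(B_{r_n}(x_n))/\sup_x\mu^y(B_{r_n}(x))\to1$, then $\dist(x_n,\argmin I)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:random}
Under Assumptions~\ref{ass:random} and~\ref{ass:prior}, almost every realization of $\Phi$ satisfies Assumptions~\ref{ass:post} and~\ref{ass:phi}. Hence all conclusions of Theorem~\ref{thm:main} hold almost surely.
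\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

The proofs in \cite{DLSV,KW,Kre,Lam} take $e^{-\Phi}$ out of the integral over a ball and then estimate the prior mass of the ball. We keep the weight inside the integral.

\begin{proposition}[Weighted Anderson inequality]
\label{prop:anderson}
Let Assumption~\ref{ass:post} hold. For all $x\in X$ and $r>0$ and every convex Borel set $C\subseteq B_r(x)$,
\[
\int_Ce^{-\Phi}\,\di\mu_0\le\int_{B_r}\sup_{h\in E\cap C}\exp\Bigl(-\Phi(h+v)-\tfrac12\norm{h}_E^2\Bigr)\,\mu_0(\di v),
\]
where the supremum over the empty set is $0$.
\end{proposition}

For $\Phi=0$, this reduces to the shifted ball estimate \cite[Prop.~3.1]{Lam}.

\begin{proof}
Let $S(v)$ be the integrand on the right. We may assume that its integral is finite. Put $f:=\mathbf 1_Ce^{-\Phi}$ and $g(u):=f(-u)$. Let $m$ be a Borel majorant of $v\mapsto\frac12\mathbf 1_{B_r}(v)(S(v)+S(-v))$ with the same integral. By symmetry, this integral is $\int_{B_r}S\,\di\mu_0$. If both $h+v$ and $h-v$ lie in $C$, then $h\in C$ and $v\in B_r$. The inequality of arithmetic and geometric means therefore gives
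\begin{equation}
\label{eq:PL}
\sqrt{f(v+h)g(v-h)}\;e^{-\norm{h}_E^2/2}\le m(v)\quad\text{for all }v\in X,\ h\in E.
\end{equation}

We now argue along the lines of \cite{FU}. Let $(e_k)$ be an orthonormal basis of $E$. Almost every $u$ equals $\sum_k\hat e_k(u)e_k$, and the $\hat e_k$ are independent and standard normal. Fix $w\in X$. For $a,b\in\operatorname{span}(e_1,\dots,e_n)$, we use \eqref{eq:PL} with $v=w+\frac{a+b}2$ and $h=\frac{a-b}2$. By the parallelogram identity,
\[
m\bigl(w+\tfrac{a+b}2\bigr)e^{-\frac12\norm{\frac{a+b}2}_E^2}\ge
\Bigl(f(w+a)e^{-\frac12\norm{a}_E^2}\Bigr)^{1/2}\Bigl(g(w+b)e^{-\frac12\norm{b}_E^2}\Bigr)^{1/2}.
\]
The Pr\'ekopa--Leindler inequality in $\R^n$ yields
\[
\E_{\mu_0}[m\mid\mathcal T_n]^2\ge\E_{\mu_0}[f\mid\mathcal T_n]\,\E_{\mu_0}[g\mid\mathcal T_n],
\]
where $\mathcal T_n$ is generated by the $\hat e_k$ with $k>n$. If $\dim X<\infty$, we take $n=\dim X$. Otherwise, we let $n\to\infty$ and use reverse martingale convergence and Kolmogorov's zero--one law. In both cases, $(\int m\,\di\mu_0)^2\ge\int f\,\di\mu_0\int g\,\di\mu_0=(\int f\,\di\mu_0)^2$.
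\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Ad (i): We first show that $\Phi$ is continuous on $K_R$ in the topology of $X$. For $f:=\arctan\Phi$ and $h\in K_R$, let
\[
f_r(h):=\int f(h+v)\,\gamma_r(\di v)=\frac1{\mu_0(B_r)}\int f\,\mathbf 1_{B_r(h)}\,\rho_h\,\di\mu_0.
\]
If $h_n\to h$ in $X$ with $h_n\in K_R$, then $h_n\rightharpoonup h$ in $E$. The densities $\rho_{h_n}$ are bounded in $L^2(\mu_0)$, we have $\int\rho_{h_n}\rho_k\,\di\mu_0=e^{(h_n,k)_E}$ for $k\in E$, and the $\rho_k$ span a dense subspace. Hence $\rho_{h_n}\rightharpoonup\rho_h$ in $L^2(\mu_0)$. Moreover, $f\mathbf 1_{B_r(h_n)}\to f\mathbf 1_{B_r(h)}$ in $L^2(\mu_0)$, since $\partial B_r(h)$ is a null set. So $f_r$ is continuous on $K_R$. As $\sup_{K_R}\abs{f_r-f}\le\int\min\{\omega_R,\pi\}\,\di\gamma_r\to0$, so are $f$ and $\Phi$.

Next, $\varrho_r\to\infty$, because $\mu^y$ has full support and $\mu^y(\norm{u}>\varrho_r)\to0$. Let $M>\limsup_{r\to0}\int e^{p\Lambda_r}\di\gamma_r$ and $h\in K_R$. For small $r$, we have $\norm{h}\le\varrho_r$, $\gamma_r(e^{p\Lambda_r}\le2M)\ge\frac12$, and $\gamma_r(\omega_R\le1)>\frac12$. A point $v$ that lies in both sets gives
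\[
-\Phi(h)-\kappa\norm{h}_E^2\le\Lambda_r(v)+\omega_R(v)\le p^{-1}\ln(2M)+1.
\]
The bound depends on neither $h$ nor $R$. Thus $I-(\frac12-\kappa)\norm{\cdot}_E^2$ is bounded below on $E$, and every sublevel set of $I$ is a closed subset of some $K_R$.

Ad (ii): Let $h\in K_R$ and $t>0$. The set $S:=\{v:\omega_R(v)\le t,\ \omega_R(-v)\le t\}$ is symmetric, and $\gamma_r(S)\to1$. By the Cameron--Martin formula,
\[
\frac{Z\mu^y(B_r(h))}{\mu_0(B_r)}\ge e^{-I(h)-t}\int_Se^{-\hat h}\,\di\gamma_r
=e^{-I(h)-t}\int_S\cosh\hat h\,\di\gamma_r\ge e^{-I(h)-t}\gamma_r(S).
\]
This proves the lower bounds in \eqref{eq:limits}.

For the upper bounds, let $\delta>0$ and $i_\delta:=\inf\{I(x):\dist(x,A)\le\delta\}$. For $x\in A$ and $r<\delta$, we apply Proposition~\ref{prop:anderson} to $C=B_r(x)\cap\{\norm{u}\le\varrho_r\}$. Distinguishing whether or not $h\in K_R$, we find for all $h\in E\cap C$ that
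\[
e^{-\Phi(h+v)-\frac12\norm{h}_E^2}\le e^{t-i_\delta}+e^{\Lambda_r(v)}\Bigl(\mathbf 1_{\{\omega_R>t\}}(v)+e^{-(\frac12-\kappa)R^2}\Bigr).
\]
The right-hand side does not depend on $x$. H\"older's inequality and Assumption~\ref{ass:phi} give
\[
\limsup_{r\to0}\,\sup_{x\in A}\frac{Z\mu^y(B_r(x))}{\mu_0(B_r)}\le e^{t-i_\delta}+M^{1/p}e^{-(\frac12-\kappa)R^2}.
\]
We let $R\to\infty$, $t\to0$, and $\delta\to0$, and note that $i_\delta\to\inf_AI$ by (i). This proves the second limit in \eqref{eq:limits}. The first is the case $A=\{x\}$.

Ad (iii): By (ii) with $A=X$,
\[
\lim_{r\to0}\frac{\mu^y(B_r(x))}{\sup_{x'\in X}\mu^y(B_r(x'))}=e^{\min I-I(x)}\quad\text{for all }x\in X.
\]
So the strong modes are exactly the minimizers of $I$. Comparing a weak mode with a minimizer by means of \eqref{eq:limits} shows that it is a minimizer itself.

Ad (iv): For $\delta>0$, the closed set $A=\{x:\dist(x,\argmin I)\ge\delta\}$ satisfies $\inf_AI>\min I$ by (i). By (ii), $x_n\notin A$ for large $n$.
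\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

The field $G$ may be unbounded on every ball, but it is continuous on sufficiently thin compact sets. We measure thinness by the tail of Talagrand's $\gamma_2$ functional,
\[
\tau_N(T):=\inf\,\sup_{u\in T}\,\sum_{n\ge N}2^{n/2}\dist(u,T_n),
\]
where the infimum runs over all sequences of sets $T_n\subseteq X$ with at most $2^{2^n}$ points, and $\dist$ refers to the norm of $X$. This quantity is nonincreasing in $N$ and positively homogeneous in $T$. Adding approximating sets shows that $\tau_{N+1}(S+T)\le\sqrt2\,(\tau_N(S)+\tau_N(T))$. We also write
\[
\osc(T,\delta):=\sup\{\abs{G(u)-G(u')}:u,u'\in T,\ d(u,u')<\delta\}.
\]
The following three lemmas are proved in Appendix~\ref{app:char}.

\begin{lemma}
\label{lem:chain}
Let Assumption~\ref{ass:random} hold, let $R\ge1$, and let $T\subseteq\{\norm{u}\le R\}$ be compact with $\tau_N(T)\to0$. Then almost surely $G_n\to G$ uniformly on $T$, so that $G|_T$ is continuous. Moreover, there is an absolute constant $C_0\ge1$ such that
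\[
\PP\Bigl[\osc(T,\delta)>C_0\bigl(L(R)\tau_N(T)+2^{N/2}\delta\bigr)\Bigr]\le e^{-2^N}\quad\text{for all }N\in\N,\ \delta>0.
\]
\end{lemma}

\begin{lemma}
\label{lem:thin}
Under Assumption~\ref{ass:prior}, $\tau_N(K_1)\to0$. In case \textup{(c)}, $\tau_N(K_1)=O(2^{-N/\alpha})$.
\end{lemma}

The third lemma dominates all the measures $\gamma_r$ by a single thin random set. This is what yields almost sure statements along the whole continuum of radii.

\begin{lemma}
\label{lem:max}
Let Assumption~\ref{ass:prior} hold. There are a constant $C_1$, a positive nonincreasing null sequence $(b_N)$, and a random compact set $\Gamma$ on an auxiliary probability space $(\Omega',\PP')$ with the following properties. Every realization satisfies $0\in\Gamma\subseteq\{\norm{u}\le1\}$ and $\tau_N(\Gamma)\le b_N$. For every universally measurable $f\colon X\to[0,\infty]$ and every $\delta\in(0,1]$,
\begin{equation}
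\label{eq:max}
\limsup_{r\to0}\int f\,\di\gamma_r\le C_1\Bigl(\E'\sup_{v\in\Gamma,\ \norm{v}\le\delta}f(v)^4\Bigr)^{1/4}.
\end{equation}
In case \textup{(c)}, $b_N=O(2^{-N/\alpha})$.
\end{lemma}

The set $\Gamma$ is a jointly measurable random sequence or curve, so suprema over $\Gamma$ are covered by our convention on measurability.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Put $\bar\sigma:=\sigma+1$ and $\beta_N:=\sqrt2\,(\tau_{N-1}(K_1)+b_{N-1})$. For $R\ge1$, the set $K_R+\Gamma$ lies in $\{\norm{u}\le\bar\sigma R\}$ and satisfies $\tau_N(K_R+\Gamma)\le R\beta_N$. In each case of Assumption~\ref{ass:prior}, Lemmas~\ref{lem:thin} and~\ref{lem:max} give $\beta_N\to0$ and
\begin{equation}
\label{eq:balance}
L(m2^{N/2})\,\beta_N=o(2^{N/2})\quad\text{for every fixed }m\ge1.
\end{equation}

\emph{Step 1: Normalization and truncation.} By Fernique's theorem, there is $a>0$ with $\int e^{2a\norm{u}^2}\mu_0(\di u)<\infty$. Assumption~\ref{ass:random}~(i) with $\theta=a$ shows that $\int e^{a\norm{u}^2-\Phi(u)}\mu_0(\di u)$ has finite expectation. Thus Assumption~\ref{ass:post} holds almost surely. With $\varrho_r:=(2\varphi(r)/a)^{1/2}$, Markov's inequality gives $\mu^y(\norm{u}>\varrho_r)=O(\mu_0(B_r)^2)$ almost surely.

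\emph{Step 2: Approximate continuity.} Fix $R\in\N$, and define $\omega_R^G$ like $\omega_R$ with $G$ in place of $\Phi$. For each realization of $\Gamma$, the field $G$ is almost surely uniformly continuous on $K_R+\Gamma$ by Lemma~\ref{lem:chain}. By Fubini's theorem, for $\PP$-almost every realization of $G$,
\[
\sup\{\omega_R^G(v):v\in\Gamma,\ \norm{v}\le\delta\}\to0\quad\text{as }\delta\to0,\quad\PP'\text{-almost surely}.
\]
We apply \eqref{eq:max} to the indicator of $\{\omega_R^G>t\}$ and let $\delta\to0$. This gives $\gamma_r(\omega_R^G>t)\to0$ for all $t>0$. Since $\bar\Phi$ is continuous and $K_R$ is compact, Assumption~\ref{ass:phi}~(i) follows.

\emph{Step 3: Exponential moments of the increments.} Let $\delta_0:=1/(64C_0)$. We call a pair $(h,v)\in E\times X$ \emph{close} if $\norm{v}\le1$ and $d(h,h+v)<\delta_0\max\{1,\norm{h}_E\}$. This is a deterministic Borel condition. Set
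\[
\zeta(v):=\sup\bigl\{\abs{G(h+v)-G(h)}-\tfrac18\norm{h}_E^2:(h,v)\text{ is close}\bigr\},\qquad
\Xi:=\sup_{v\in\Gamma}\zeta(v),
\]
where $\zeta(v):=-\infty$ if there is no such $h$. Fix a realization of $\Gamma$ and let $R=2^{n/2}$. By Lemma~\ref{lem:chain} and \eqref{eq:balance}, for all $n$ beyond an index that does not depend on $\Gamma$,
\[
\osc(K_R+\Gamma,\delta_0R)\le C_0\bigl(L(\bar\sigma R)R\beta_n+\delta_0R^2\bigr)\le2^n/32
\]
with probability at least $1-e^{-2^n}$. If this bound holds for all $n\ge N$, then every close pair with $v\in\Gamma$ satisfies $\abs{G(h+v)-G(h)}\le\max\{2^N,2\norm{h}_E^2\}/32$. Hence $\PP[\Xi>2^N/32]\le2e^{-2^N}$ for large $N$. As $\sum_Ne^{2^{N-1}}e^{-2^N}<\infty$, the expectation $\E e^{8\Xi}$ is bounded uniformly in $\Gamma$. By Fubini's theorem and \eqref{eq:max},
\begin{equation}
\label{eq:zeta}
\limsup_{r\to0}\int e^{2\zeta}\,\di\gamma_r\le C_1\bigl(\E'e^{8\Xi}\bigr)^{1/4}<\infty\quad\PP\text{-almost surely}.
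\end{equation}

\emph{Step 4: Coercivity.} We claim that there is an almost surely finite $M$ such that
\begin{equation}
\label{eq:coercive}
\bar\Phi(h+v)+G(h)\ge-M-\tfrac18\norm{h}_E^2\quad\text{for all close pairs }(h,v).
\end{equation}
Let $R=m2^{N/2}$, with $m\ge1$ to be chosen. Since $\tau_N(K_R)<R\beta_N$, there are at most $2^{2^N}$ points $h_i\in K_R$ such that every $h\in K_R$ has $\norm{h-h_i}\le2m\beta_N$ for some $i$. For large $N$, this implies $d(h,h_i)<R$ by \eqref{eq:balance}. Let
\[
U_i:=\{u\in X:\norm{u}\le\bar\sigma R,\ d(u,h_i)<2R\}.
\]
By Jensen's inequality and Assumption~\ref{ass:random}~(i), $\bar\Phi$ is bounded below on $U_i$. We choose deterministic points $u_i\in U_i$ with $\bar\Phi(u_i)\le\inf_{U_i}\bar\Phi+1$. The set $T:=K_R\cup\{u_i\}_i$ is compact, $\tau_n(T)\to0$, and $\tau_{N+1}(T)\le\sqrt2\,\tau_N(K_R)\le R\beta_N$. Lemma~\ref{lem:chain}, Markov's inequality, and a union bound show that, with probability at least $1-2e^{-2^N}$,
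\[
\osc(T,3R)\le C_0\Bigl(L(\bar\sigma R)R\beta_N+\frac{5R^2}m\Bigr)
\quad\text{and}\quad
\max_i\,(-\Phi(u_i))\le C_\theta+\theta\bar\sigma^2R^2+\frac{2R^2}{m^2}.
\]
We fix $m$ large and $\theta$ small. By \eqref{eq:balance}, the two right-hand sides then add up to at most $R^2/16-1$ for all large $N$.

Now let $(h,v)$ be close with $h\in K_R$, and choose $i$ with $d(h,h_i)<R$. Then $h+v\in U_i$ and $d(h,u_i)<3R$. On the above event,
\[
\bar\Phi(h+v)+G(h)\ge\Phi(u_i)-1-\osc(T,3R)\ge-R^2/16.
\]
By the Borel--Cantelli lemma, this holds almost surely for all $N$ from a random index $N_0$ on. Taking the least $N\ge N_0$ with $\norm{h}_E\le m2^{N/2}$ proves \eqref{eq:coercive} with $M=m^22^{N_0}/16$.

\emph{Step 5: The averaged lower bound.} Let $r\le1$, $v\in B_r$, and $h\in E$ with $\norm{h}\le\varrho_r$. As $1+\norm{h}\le\bar\sigma\max\{1,\norm{h}_E\}$, we have
\[
d(h,h+v)\le rL(1+\norm{h})\le\bar\sigma\max\{1,\norm{h}_E\}\cdot r\sup_{1\le t\le1+\varrho_r}\frac{L(t)}t.
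\]
In cases (a) and (b), the supremum is bounded. In case (c), it is $o(\varrho_r^{2/\alpha})=o(1/r)$. So for small $r$, all these pairs are close. With $\kappa=\frac14$, \eqref{eq:coercive} then gives $\Lambda_r\le M+\zeta$ on $B_r$. Together with Step~1 and \eqref{eq:zeta}, this is Assumption~\ref{ass:phi}~(ii) with $p=2$.
\end{proof}

\section{Bayesian inverse problems}
\label{sec:ip}

\subsection{Gaussian and Laplacian noise}

We consider a forward mapping $F=(F_k)_{k\in\N}\colon X\to\ell^2$ and observations
\begin{equation}
\label{eq:model}
y_k=F_k(u)+\eta_k,\qquad k\in\N.
\end{equation}
The $\eta_k$ are independent with density proportional to $e^{-V}$, where $V(t)=t^2/2$ (Gaussian noise) or $V(t)=\abs{t}$ (Laplacian noise). Let $\nu$ be their joint law on $\R^\N$.

This covers the three noise models of \cite{Kre}. For white noise on a Hilbert space $Y$, one expands the data in an orthonormal basis, and $\ell^2$ corresponds to $Y$. For Gaussian or Laplacian noise with covariance $Q$, one expands in the eigenbasis of $Q$ and rescales each coefficient. Then $\ell^2$ corresponds to the space of admissible shifts, which is the range of $Q^{1/2}$.

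By Kakutani's theorem, the shift of $\nu$ by any element of $\ell^2$ is equivalent to $\nu$. The shift by $F(u)$ has the density $e^{-\Phi(u,\cdot)}$, where
\begin{equation}
\label{eq:Phi}
\Phi(u,y):=\sum_{k=1}^\infty\bigl(V(y_k-F_k(u))-V(y_k)\bigr).
\end{equation}
We set $\Phi(u,y):=0$ where the series does not converge. A statement that holds for $\nu$-almost all $y$ thus holds almost surely under every true parameter $u^\dagger\in X$, and also under the Bayesian marginal law of the data. We assume that, for a nondecreasing function $L$,
\begin{equation}
\label{eq:lip}
\norm{F(u)-F(u')}_{\ell^2}\le L(R)\norm{u-u'}\quad\text{whenever }R\ge1\text{ and }\norm{u},\norm{u'}\le R.
\end{equation}

\begin{theorem}
\label{thm:ip}
Let \eqref{eq:lip} and Assumption~\ref{ass:prior} hold. For $\nu$-almost all $y$, the series \eqref{eq:Phi} converges at every $u\in E$, and all conclusions of Theorem~\ref{thm:main} hold. In particular, strong modes of $\mu^y$ exist and are exactly the minimizers over $E$ of
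\[
I(u)=\sum_{k=1}^\infty\bigl(V(y_k-F_k(u))-V(y_k)\bigr)+\tfrac12\norm{u}_E^2.
\]
If the noise is Gaussian and $F$ is injective on $E$, then the mode is unique for $\nu$-almost all $y$.
\end{theorem}

The proof is given in Appendix~\ref{app:ip}.

\subsection{Comparison with continuous likelihoods}

Condition \eqref{eq:lip} is stated in the norm that is needed to define the likelihood in the first place. For nonlinear $F$, the Lipschitz conditions in \cite{Kre} use stronger norms. They concern $Q^{-1}F$ instead of $Q^{-1/2}F$ for colored Gaussian noise, a Hilbert--Schmidt embedded subspace instead of $Y$ for white noise, and $\ell^1$ instead of $\ell^2$ for Laplacian noise. Under those conditions, Proposition~\ref{prop:cont} applies and Assumption~\ref{ass:prior} is not needed. The next example lies outside the scope of both \cite{Kre} and \cite{Lam}.

\begin{example}
\label{ex:rough}
Let $X=\ell^2$, let $\mu_0$ have diagonal covariance, and let $F_k(u)=\tanh(u_k)$, with Gaussian noise. The mapping $F$ is injective and Lipschitz continuous. By Theorem~\ref{thm:ip}, the posterior almost surely has exactly one strong mode, the minimizer of $I$.

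For almost every $y$, the series \eqref{eq:Phi} converges for $\mu_0$-almost all $u$, and $n^{-1/2}\sum_{k\le n}\abs{y_k}\to\infty$. Fix such a $y$ and a ball $B_r(x)$, and set
\[
h^n:=rn^{-1/2}(\sign y_1,\dots,\sign y_n,0,\dots)\in E.
\]
Let $c>0$ be the minimum of $\tanh'$ on $[-\norm{x}-2r,\norm{x}+2r]$. For almost all $u\in B_r(x)$,
\[
\Phi(u+h^n,y)\le\Phi(u,y)+\tfrac12(\norm{x}+2r)^2-crn^{-1/2}\sum_{k\le n}\abs{y_k}.
\]
Shifts by $h^n$ preserve sets of positive measure, so the essential infimum of $\Phi(\cdot,y)$ over $B_{2r}(x)$ is $-\infty$. Hence no version of the posterior density is bounded on any ball or continuous at any point.
\end{example}

\section{Inverse problems without modes}
\label{sec:sharp}

We now show that the hypotheses of Theorem~\ref{thm:ip} cannot be relaxed. The noise in \eqref{eq:model} is Gaussian throughout this section.

\subsection{Set-up}

Let $n_k\ge k$ be integers and $s_k\in(0,1]$. Let $X$ be the $\ell^2$-sum or the $c_0$-sum of the Euclidean spaces $\R,\R^{n_1},\R^{n_2},\dots$, where we require $(s_k)\in\ell^2$ or $s_k\to0$, respectively. The prior is the law of
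\[
\bigl(g_0,\ s_1n_1^{-1/2}g_1,\ s_2n_2^{-1/2}g_2,\ \dots\bigr)
\]
with independent standard Gaussian vectors $g_k$. Its Cameron--Martin norm is given by $\norm{x}_E^2=x_0^2+\sum_kn_ks_k^{-2}\abs{x_k}^2$. Let $e_0$ be the unit vector of the first summand. By comparing volumes, we find a set $S_k$ of $2^{n_k}$ points in the closed unit ball of $\R^{n_k}$ with mutual distances at least $\frac12$.

The forward mapping is built from trees of nested bumps, in the spirit of the trees used to bound Gaussian suprema from below \cite{Tal}. It depends on the following parameters:
\begin{itemize}
\item a partition of $\N$ into consecutive finite intervals $J_1,J_2,\dots$;
\item radii $\eps_k\in(0,\frac14]$ with $\eps_{k+1}\le\eps_k/10$ whenever $k$ and $k+1$ lie in the same interval;
\item positions $R_m\ge1$ with $R_{m+1}\ge R_m+1$, and slopes $L_m>0$.
\end{itemize}
A \emph{word} of level $k\in J_m$ is a tuple $w=(w_j)_{j\in J_m,\,j\le k}$ with $w_j\in S_j$. For such a word, let
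\[
x_w:=R_me_0+\sum_j\eps_jw_j,\qquad
F_w(u):=L_m\min\Bigl\{\frac{\eps_k}8,\Bigl(\frac{\eps_k}4-\norm{u-x_w}\Bigr)_+\Bigr\},\qquad
H_k:=\frac{L_m\eps_k}8.
\]
We enumerate the words and take the $F_w$ as the components of $F$. The following lemma is proved in Appendix~\ref{app:sharp}.

\begin{lemma}
\label{lem:tree}
On $\{\norm{u}\le R\}$, the Lipschitz constant of $F$ is at most the largest $L_m$ with $R_m-1\le R$. If
\begin{equation}
\label{eq:Delta}
\Delta_m:=\frac{R_m^2}2+\sum_{k\in J_m}\Bigl(\frac{H_k^2}2-H_k\sqrt{n_k}+\frac{n_k\eps_k^2}{2s_k^2}\Bigr)\to-\infty,
\end{equation}
then for $\nu$-almost all $y$, the posterior is well defined and has no weak mode.
\end{lemma}

\subsection{Sharpness of the conditions}

\begin{theorem}
\label{thm:sharp}
In each of the following situations, there are a space $X$, a prior $\mu_0$, and a forward mapping $F$ with the stated properties such that, for $\nu$-almost all $y$, the posterior is well defined and has neither a strong nor a weak mode.
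\begin{enumerate}
\item Given a nondecreasing $L>0$ with $\sup_{R\ge1}L(R)/R=\infty$: $X$ is a Hilbert space and \eqref{eq:lip} holds.
\item Given a nonincreasing $\vartheta\colon(0,1]\to[0,\infty)$ with $\int_0^1r\vartheta(r)\,\di r=\infty$: $F$ is bounded and globally Lipschitz continuous, and $\varphi(r)=O(e^{\vartheta(r)}\ln(3/r))$.
\item Given $\alpha>0$: $X$ is a Hilbert space, $\varphi(r)=O(r^{-\alpha})$, and \eqref{eq:lip} holds with $L(R)=O(R^{1+2/\alpha})$.
\item Given a continuous, concave, nondecreasing $\psi$ on $[0,\infty)$ with $\psi(0)=0$ and $\psi(t)/t\to\infty$ as $t\to0$: $X$ is a Hilbert space, $F$ is bounded, and $\norm{F(u)-F(u')}_{\ell^2}\le\psi(\norm{u-u'})$ for all $u,u'$.
\end{enumerate}
\end{theorem}

The factor $\ln(3/r)$ in (ii) is the order of $\varphi$ in one dimension and has no effect on the integral test.

\begin{proof}
We repeatedly use that a standard normal variable has modulus less than $t\in(0,1]$ with probability at least $t/3$.

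Ad (i) and (iii): We take the $\ell^2$-sum, $s_m\le\frac12$, and
\[
J_m=\{m\},\qquad R_m=\sqrt{n_m}/2,\qquad\eps_m=s_m/2,\qquad L_m=32R_m/s_m.
\]
Then $H_m=\sqrt{n_m}$ and $\Delta_m=-n_m/4$. For (i), let $s_m=2^{-m}$ and choose strictly increasing integers $R_m\ge2$ with $L(R_m-1)\ge32\cdot2^mR_m$. Lemma~\ref{lem:tree} gives the claim.

For (iii), let $n_m=4^m$ and $s_m=\frac12n_m^{-1/\alpha}$, so that $L_m=O(R_m^{1+2/\alpha})$. It remains to bound $\varphi$. For small $r$, let $M$ be the least index with $s_M\le r$. Then $n_M=O(r^{-\alpha})$. By Markov's inequality, the blocks $m>M$ have total norm $O(r)$ with probability at least $\frac12$. We further require that $\abs{g_0}<r$ and that, for $m\le M$, all entries of $g_m$ have modulus less than $2^{m-M}s_M/s_m$. These blocks then have total norm $O(r)$ as well. Hence, for a constant $C$,
\[
\varphi(Cr)\le\ln2+\ln\frac3r+C\sum_{m\le M}n_m(1+M-m)=O(r^{-\alpha}).
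\]

Ad (ii): We take the $c_0$-sum, $n_k=100^k$, and $s_k:=\frac12\sup\{r\in(0,1]:\vartheta(r)\ge5k\}$. Since $\vartheta$ is finite and unbounded, $(s_k)$ is a positive nonincreasing null sequence. Moreover,
\[
\sum_k(2s_k)^2\ge\int_0^12r\lfloor\vartheta(r)/5\rfloor\,\di r=\infty.
\]
We choose the intervals so that $\sum_{k\in J_m}s_k^2\ge128m^2$, and set $R_m=m$, $L_m=1$, and $\eps_k=s_k^2/(8\sqrt{n_k})$. Then $F$ has Lipschitz constant at most $1$. It is bounded, because at most one component of each level is nonzero at any point. Also,
\[
\Delta_m\le\frac{m^2}2+1-\frac1{128}\sum_{k\in J_m}s_k^2\to-\infty.
\]
To bound $\varphi(r)$, note that $\mu_0(B_r)$ is a product over the blocks. A block with $s_k\le r/2$ contributes a factor of at least $1-2/(9n_k)$ by Chebyshev's inequality. Every other block has $k\le\vartheta(r)/5$ and contributes at least $(r/3)^{n_k}$. As $100\le e^5$, we obtain $\varphi(r)\le C+2e^{\vartheta(r)}\ln(3/r)$.

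Ad (iv): We take the $\ell^2$-sum, $J_m=\{m\}$, $s_m=2^{-m}$, $R_m=m$, $\eps_m=s_m/\sqrt{n_m}$ with $n_m\ge4m$, and $L_m=\psi(\eps_m)/(2\eps_m)$. Then $H_m=\psi(\eps_m)/16$ and
\[
\Delta_m\le\frac{m^2+\psi(1)^2+1}2-\frac{s_m}{16}\,\frac{\psi(\eps_m)}{\eps_m},
\]
which is less than $-m$ if $n_m$ is chosen large enough. At each point, at most one component of $F$ is nonzero, so $F$ is bounded. For $t=\norm{u-u'}$, concavity gives
\[
\abs{F_w(u)-F_w(u')}\le L_m\min\{t,\eps_m\}\le\psi(t)/2.
\]
At most two components contribute, so $F$ has the modulus of continuity $\psi$.
\end{proof}

\section*{Conclusion}

The identification of strong posterior modes with minimizers of the Onsager--Machlup functional does not require a continuous or locally bounded likelihood. For Gaussian priors, approximate continuity on Cameron--Martin balls and an averaged lower bound suffice. For inverse problems with Gaussian or Laplacian noise, this removes the need for a smoothing forward mapping. The resulting conditions are sharp as conditions on the modulus of continuity, the growth of the Lipschitz constants, and the small ball function. We do not claim that they are necessary for an individual problem.

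\appendix

\section{Proofs of section~\ref{sec:char}}
\label{app:char}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
This is the generic chaining argument \cite{Tal}, started at level $N$. We choose nearly optimal sets $T_n$ in the definition of $\tau_N(T)$ and replace their points by nearest points of $T$, which at most doubles the distances. Let $\pi_nu\in T_n$ be a point nearest to $u$. We can arrange that
\[
S:=\sup_{u\in T}\sum_{n\ge N}2^{n/2}d(u,\pi_nu)\le2\bigl(L(R)\tau_N(T)+2^{N/2}\delta\bigr).
\]
There are at most $2^{6\cdot2^n}$ pairs $a,b\in T_n\cup T_{n+1}$. Each of them violates the bound $\abs{G(a)-G(b)}\le3\cdot2^{n/2}d(a,b)$ with probability at most $2e^{-9\cdot2^n}$. So all these bounds hold, for all $n\ge N$, outside an event of probability at most $\sum_{n\ge N}e^{-4\cdot2^n}\le e^{-2^N}$.

Let $D\subseteq T$ be countable and dense. For $u\in D$, we have $G(\pi_nu)\to G(u)$ in probability. Almost surely on the good event, telescoping therefore gives $\abs{G(u)-G(\pi_Nu)}\le6S$ for all $u\in D$. If $d(u,u')<\delta$, then also $\abs{G(\pi_Nu)-G(\pi_Nu')}\le3(2^{N/2}\delta+2S)$. This proves the asserted tail bound with $\osc(D,\delta)$ in place of $\osc(T,\delta)$.

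With $\delta=2^{-N}$, the Borel--Cantelli lemma shows that $G|_D$ is almost surely uniformly continuous. With $\delta$ larger than the $d$-diameter of $T$, the tail bounds for all large $N$ give $\E\sup_D\abs{G}<\infty$. Thus $G|_D$ extends to a Bochner integrable random element $\tilde G$ of $C(T)$. Almost surely, $G_n|_T=\E[\tilde G\mid\mathcal F_n]$, since both sides are continuous and agree on $D$. By the martingale convergence theorem for conditional expectations in a Banach space, $G_n|_T$ converges uniformly almost surely. Its limit is $G|_T$ by Assumption~\ref{ass:random}~(iii). So $G|_T$ is continuous, and $\osc(T,\delta)=\osc(D,\delta)$.
\end{proof}

For $j\in\N$, choose $r_j>0$ with $\mu_0(B_{r_j})=2^{-j}$. These radii decrease to $0$. The number of $n$ with $r_{2^n}>r$ is at most a constant times $\ln(2+\varphi(r))$. Integrating against $2r\,\di r$ and using monotonicity, we see that in cases (b) and (c),
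\begin{equation}
\label{eq:radii}
\sum_nr_{2^n}^2<\infty\qquad\text{and hence}\qquad r_j^2\ln j\to0.
\end{equation}
In case (c), moreover, $r_j=O(j^{-1/\alpha})$.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Let $\ent_n(T)$ be the infimum of all $\eps$ such that $2^{2^n}$ closed balls of radius $\eps$ in $X$ cover $T$. Let $a_n:=2^{n/2}\ent_n(K_1)$. We first show that $(a_n)\in\ell^2$.

In case (a), $K_1$ is an ellipsoid with square summable semiaxes $\sigma_1\ge\sigma_2\ge\dots$, where $\sigma_k:=0$ for $k>\dim X$. Let $n\ge2$ and $k=2^{n-2}$. We project a covering of $K_1$ onto the first $k$ axes and cover each projected ball by $9^k\le2^{2^n}$ balls with a quarter of its radius. This gives $\ent_{n+1}(K_1)\le\frac14\ent_n(K_1)+\sigma_k$, and so
\[
a_{n+1}\le\tfrac12a_n+2^{(n+1)/2}\sigma_{2^{n-2}}.
\]
The last term is square summable by Cauchy condensation, hence so is $(a_n)$.

In cases (b) and (c), we argue as in \cite{KL}. Let $r=r_{2^{n-1}}$ and $R^2=2^n\ln2$. By the Cameron--Martin formula and symmetry, every $h\in K_R$ satisfies $\mu_0(B_r(h))\ge e^{-R^2/2}\mu_0(B_r)=2^{-2^n}$. A $2r$-separated subset of $K_R$ therefore has at most $2^{2^n}$ points, and $a_n\le3r_{2^{n-1}}$. Now \eqref{eq:radii} gives $(a_n)\in\ell^2$. In case (c), we also obtain $\tau_N(K_1)\le\sum_{n\ge N}a_n=O(2^{-N/\alpha})$.

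It remains to deduce $\tau_N(K_1)\to0$ from $(a_n)\in\ell^2$. This is a tail version of a theorem of Talagrand, and we follow van Handel's proof of that theorem \cite{vH}. Fix $\lambda>0$ and set $t_n:=\lambda2^{n/2}$. For $h\in K_1$, let $k_n$ minimize $k\mapsto\frac12\norm{k}_E^2+t_n\norm{h-k}$ over $E$. The minimal values $c_n$ lie in $[0,\frac12]$, and
\[
c_n-c_{n-1}\ge(t_n-t_{n-1})\norm{h-k_n}\ge\tfrac14t_n\norm{h-k_n}.
\]
Hence $\sum_{n\ge1}2^{n/2}\norm{h-k_n}\le2/\lambda$. By first-order optimality, $k_n$ belongs to
\[
A_n:=\{k\in K_1:\abs{(k,k')_E}\le t_n\norm{k'}\text{ for all }k'\in E\}.
\]
Any $k,k'\in A_n$ satisfy $\norm{k-k'}_E^2\le2t_n\norm{k-k'}$. So the part of $A_n$ in a ball of radius $\eps$ lies in a translate of $2\sqrt{t_n\eps}\,K_1$. Covering these translates yields
\[
\ent_{n+1}(A_n)\le2\sqrt{t_n\ent_n(A_n)}\;\ent_n(K_1).
\]
Since $A_{n+1}\subseteq\sqrt2A_n$, the numbers $D_n:=2^{n/2}\ent_n(A_n)\le a_n$ satisfy
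\[
D_{n+1}\le4a_n\sqrt{\lambda D_n}\le\tfrac12D_n+8\lambda a_n^2.
\]
Taking nearly optimal nets of $A_n$ as the sets $T_n$, we conclude for $N\ge1$ that
\[
\tau_N(K_1)\le\frac2\lambda+\sum_{n\ge N}D_n\le\frac2\lambda+2a_N+16\lambda\sum_{n\ge N}a_n^2.
\]
We let first $N$ and then $\lambda$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
\emph{Cases \textup{(b)} and \textup{(c)}.} Let $v_j\in B_{r_j}$ be independent with laws $\gamma_{r_j}$, and let $\Gamma:=\{0\}\cup\{v_j:r_j\le1\}$. For $r_{j+1}<r\le r_j$, we have $\gamma_r\le2\gamma_{r_j}$. This gives \eqref{eq:max} with $C_1=2$. The sets $T_n=\{0\}\cup\{v_j:j<2^{2^n}\}$ show that
\[
\tau_N(\Gamma)\le b_N:=4\sup\bigl\{r_j\sqrt{\log_2j}:j\ge2^{2^N}\bigr\}.
\]
By \eqref{eq:radii}, $b_N\to0$. In case (c), $r_j=O(j^{-1/\alpha})$ implies $b_N=O(2^{-N/\alpha})$.

\emph{Case \textup{(a)}.} Let $\Sigma$ be the covariance operator of $\mu_0$, with eigenvalues $\sigma^2=\sigma_1^2\ge\sigma_2^2\ge\dots$. Let $g\sim\mu_0$ have the coordinates $\sigma_k\xi_k$ in an orthonormal eigenbasis. Define
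\[
v_\lambda:=(1+\lambda\Sigma)^{-1/2}g,\qquad
s(\lambda):=\norm{v_\lambda}^2=\sum_k\frac{\sigma_k^2\xi_k^2}{1+\lambda\sigma_k^2}\qquad(\lambda\ge0),
\]
and $v_\infty:=0$. Let $\Gamma:=\{v_\lambda:\lambda\in[0,\infty],\ \norm{v_\lambda}\le1\}$. Each coordinate of $v_\lambda$ tends monotonically to $0$, so $\norm{v_\lambda-v_{\lambda'}}^2\le\abs{s(\lambda)-s(\lambda')}$. Hence $\Gamma$ is compact, $\ent_n(\Gamma)\le2^{-2^{n-1}}$, and we may take $b_N:=\sum_{n\ge N}2^{n/2}2^{-2^{n-1}}$.

Fix $r\le\min\{\delta,\sigma/\sqrt2\}$ and consider the random weight
\[
w(\lambda):=-\frac\lambda2\,s'(\lambda)\,e^{-\lambda(r^2-s(\lambda))/2}\,\mathbf 1_{\{s(\lambda)<r^2\}}.
\]
The law of $v_\lambda$ is $z_\lambda^{-1}e^{-\lambda\norm{u}^2/2}\mu_0(\di u)$, with a normalizing constant $z_\lambda$. Moreover, $-s'(\lambda)=(v_\lambda,\Sigma_\lambda v_\lambda)$ for $\Sigma_\lambda:=\Sigma(1+\lambda\Sigma)^{-1}$. The factors that depend on $\norm{u}^2$ cancel, and Tonelli's theorem gives
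\begin{equation}
\label{eq:identity}
\E'\int_0^\infty f(v_\lambda)w(\lambda)\,\di\lambda=\int fq\,\di\gamma_r,\qquad
q(u):=\mu_0(B_r)\int_0^\infty\frac{\lambda e^{-\lambda r^2/2}}{2z_\lambda}\,(u,\Sigma_\lambda u)\,\di\lambda.
\end{equation}

We bound the total weight from both sides. Let $\lambda_0:=\inf\{\lambda\ge0:s(\lambda)<r^2\}$ and $U(\lambda):=\lambda(r^2-s(\lambda))/2$. Then $U(\lambda_0)=0$ and $w\le U'e^{-U}$ on $(\lambda_0,\infty)$. So $\int w\,\di\lambda\le1$, and \eqref{eq:identity} implies
\begin{equation}
\label{eq:weighted}
\int fq\,\di\gamma_r\le\E'\sup_{v\in\Gamma,\ \norm{v}\le\delta}f(v).
\end{equation}
On the event $\abs{\xi_1}\ge1$, we have $s(\sigma^{-2})\ge\sigma^2/2\ge r^2$ and thus $\lambda_0\sigma^2\ge1$. With $D:=-s'(\lambda_0)$, it follows that
\[
\lambda_0^2D\ge\Bigl(\frac{\lambda_0\sigma^2}{1+\lambda_0\sigma^2}\Bigr)^2\xi_1^2\ge\frac14.
\]
On $[\lambda_0,2\lambda_0]$, we have $D/4\le-s'\le D$ and $r^2-s(\lambda)\le D(\lambda-\lambda_0)$. Therefore
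\[
\int w\,\di\lambda\ge\int_{\lambda_0}^{2\lambda_0}\frac{\lambda_0D}8\,e^{-\lambda_0D(\lambda-\lambda_0)}\,\di\lambda\ge\frac{1-e^{-1/4}}8.
\]
By \eqref{eq:identity} with $f=1$, we get $c\le\int q\,\di\gamma_r\le1$ for an absolute constant $c>0$. In particular, $q$ is a diagonal quadratic form with finite positive coefficients.

To remove $q$ from \eqref{eq:weighted}, we use the Kahane--Khinchine inequality for negative exponents of Gu\'edon \cite{Gue}. For a log-concave probability measure on $\R^n$ and any norm, it compares the moments of all orders greater than $-1$, with constants that depend only on the orders. For the orders $2$ and $-\frac23$, it states that
\[
\int q^{-1/3}\le C\Bigl(\int q\Bigr)^{-1/3}
\]
for every positive definite quadratic form $q$, with an absolute constant $C$. The finite-dimensional marginals of $\gamma_r$ are log-concave, and the truncations of our form $q$ increase to $q$. Hence $\int q^{-1/3}\di\gamma_r\le Cc^{-1/3}$. Finally, H\"older's inequality gives
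\[
\int f\,\di\gamma_r\le\Bigl(\int f^4q\,\di\gamma_r\Bigr)^{1/4}\Bigl(\int q^{-1/3}\,\di\gamma_r\Bigr)^{3/4},
\]
and \eqref{eq:max} follows from \eqref{eq:weighted} applied to $f^4$.
\end{proof}

\section{Proofs of section~\ref{sec:ip}}
\label{app:ip}

\begin{proof}[Proof of Theorem~\ref{thm:ip}]
We verify Assumption~\ref{ass:random} with $\PP=\nu$ and with $\mathcal F_n$ generated by $y_1,\dots,y_n$. Let $m(a):=\E[V(\eta_1-a)-V(\eta_1)]$. This equals $a^2/2$ in the Gaussian case and $\abs{a}+e^{-\abs{a}}-1$ in the Laplacian case. In both cases, $m(0)=0$ and $\abs{m'(a)}\le\abs{a}$. So $u\mapsto\sum_km(F_k(u))$ is well defined and continuous. Set
\[
G_n(u):=\sum_{k\le n}\bigl(V(y_k-F_k(u))-V(y_k)-m(F_k(u))\bigr).
\]
For $a,b\in\R$, the centered version $\xi$ of $V(y_k-a)-V(y_k-b)$ satisfies $\E e^{t\xi}\le e^{t^2(a-b)^2/2}$ for all $t\in\R$. In the Gaussian case, this holds because $\xi=(b-a)y_k$. In the Laplacian case, it follows from Hoeffding's lemma, as the difference is bounded in modulus by $\abs{a-b}$.

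By independence, for each $u$ the martingale $G_n(u)$ converges almost surely and in $L^2$. Thus $\bar\Phi=\sum_km\circ F_k$ and $G_n(u)=\E[G(u)\mid\mathcal F_n]$. The sequence $G_n(u)$ converges exactly where \eqref{eq:Phi} does, which gives Assumption~\ref{ass:random}~(iii). Part (i) holds since $\E e^{-\Phi(u)}=1$. By Fatou's lemma,
\[
\E e^{t(G(u)-G(u'))}\le\exp\bigl(\tfrac12t^2\norm{F(u)-F(u')}_{\ell^2}^2\bigr)\quad\text{for all }t\in\R.
\]
This implies $d(u,u')\le2\norm{F(u)-F(u')}_{\ell^2}$, so (ii) holds with $2L$ in place of $L$. Theorem~\ref{thm:random} now applies. Convergence of the series on all of $E$ follows from Lemmas~\ref{lem:chain} and~\ref{lem:thin} with $T=K_R$, $R\in\N$.

For uniqueness, we use \cite[Lem.~2.6]{KP}: a Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely does not attain its supremum at two points. For Gaussian noise and $F$ injective on $E$, this applies to $-I$ on each $K_R$, $R\in\N$.
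\end{proof}

\section{Proofs of section~\ref{sec:sharp}}
\label{app:sharp}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
For a word $w$ of level $k$, we call $B_{\eps_k/4}(x_w)$ its outer ball and $B_{\eps_k/8}(x_w)$ its inner ball. Two words that differ only in their last entry have disjoint outer balls. If $w'$ extends $w$ by one entry, then the outer ball of $w'$ lies in the inner ball of $w$, because $\frac54\eps_{k+1}\le\frac18\eps_k$. All outer balls with level in $J_m$ lie in $B_{1/2}(R_me_0)$, and these balls are disjoint for different $m$. It follows that the shells
\[
\{u\in X:\eps_k/8<\norm{u-x_w}<\eps_k/4\}
\]
are pairwise disjoint, and that only finitely many $F_w$ are nonzero on any bounded set. Outside its shell, $F_w$ takes its maximal or minimal value. Along a line segment, at almost every point, at most one component therefore has a nonzero derivative. This gives the Lipschitz bound.

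Since \eqref{eq:Phi} is a locally finite sum, $\Phi(\cdot,y)$ is continuous for every $y$. As $\E Z=1$, the posterior is almost surely well defined. Theorem~\ref{thm:main} for $\Phi=0$ and the continuity of $\Phi(\cdot,y)$ show that the first limit in \eqref{eq:limits} holds for every $x\in X$. A weak mode would thus be a minimizer of $I$. It suffices to show that $\inf I=-\infty$ almost surely.

For each $m$, we build a word one entry at a time. At level $k\in J_m$, we choose among the $2^{n_k}$ possible extensions $w$ the one with the largest datum $y_w$. These data are independent of the earlier choices. The selected datum is therefore less than $\sqrt{n_k}$ with probability at most
\[
\exp\bigl(-2^{n_k}\,\PP[\eta_1\ge\sqrt{n_k}]\bigr)\le\exp\bigl(-c\,n_k^{-1/2}(2/\sqrt e)^{n_k}\bigr)
\]
for some $c>0$. This is summable because $n_k\ge k$. So almost surely, the selected datum is at least $\sqrt{n_k}$ for all large $k$.

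Let $h_m=x_w\in E$, where $w$ is the completed word for $J_m$. At $h_m$, the component selected at level $k\in J_m$ equals $H_k$, and all other components vanish. Moreover, $\norm{h_m}_E^2\le R_m^2+\sum_{k\in J_m}n_k\eps_k^2/s_k^2$. Hence $I(h_m)\le\Delta_m$ for all large $m$, and \eqref{eq:Delta} completes the proof.
\end{proof}

\end{document}
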